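# Nys-Cone: Nyström-Approximated Curvature with Optimal Gaussian-Width Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The Newton sketch solves a constrained problem at a cost governed by the Gaussian width of the tangent cone at the solution, but it needs a square root of the Hessian. A Nyström approximation needs only Hessian-vector products. We ask whether the width still governs the cost when these products are the only access to the Hessian, and show that it does. Consider a convex quadratic on a known convex set, and let $\delta$ be the statistical dimension of the tangent cone in the Hessian metric, which is within one of its squared width. We prove that the deterministic complexity of reaching relative accuracy $\epsilon$ is
$$\Theta\Big(\delta+\sqrt{\delta\log(1/\epsilon)}\Big)$$
Hessian-vector products. Neither the dimension nor a condition number appears, and the dependence on $\epsilon$ is better than the guarantee of the Newton sketch itself. The method builds a Nyström approximation on its own iterates and adds a learned linear term to each step. A simpler, parameter-free variant reduces the objective gap by the factor $(32\pi\delta/T)^T$ in $T$ steps and gives linear-quadratic convergence for non-quadratic functions.

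## 1 Introduction

Let $\mathcal L\subset\mathbb R^d$ be a compact convex set and $H\succeq0$. Constrained least squares, and each step of a constrained Newton method, takes the form
$$\min_{w\in\mathcal L}\ q(w)=\tfrac12w^\top Hw-b^\top w. \tag{1}$$
Let $w_*$ be a minimizer and $w_0\in\mathcal L$ a starting point. We call $w\in\mathcal L$ *$\epsilon$-accurate* if $q(w)-q(w_*)\le\epsilon\,(q(w_0)-q(w_*))$, and we write $L=\log(1/\epsilon)$. In empirical risk minimization, a product $z\mapsto Hz$ costs a pass over the data, while $\mathcal L$ is known. We therefore count products.

Accelerated gradient methods need $O(\sqrt\kappa L)$ products, where $\kappa$ is the condition number of $H$, and $d$ products reveal $H$ completely. Neither bound benefits from structure in the solution.

Pilanci and Wainwright [14, 15] identified a quantity that does. Define
$$\mathcal K=\overline{\operatorname{cone}}\,\{H^{1/2}(w-w_*):w\in\mathcal L\},\qquad \delta=\mathbb E\|\Pi_{\mathcal K}g\|^2, \tag{2}$$
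where $g$ is a standard Gaussian vector and $\Pi_{\mathcal K}$ is the Euclidean projection. The *statistical dimension* $\delta$ lies between $\mathcal W^2$ and $\mathcal W^2+1$, where $\mathcal W=\mathbb E\sup\{\langle g,v\rangle:v\in\mathcal K,\|v\|\le1\}$ is the Gaussian width [1]. For example, under restricted eigenvalue conditions, $\delta=O(k\log d)$ at a $k$-sparse boundary point of an $\ell_1$ ball [14].

A random sketch of $H^{1/2}$ with $O(\delta/\gamma^2)$ rows contracts the error by $\gamma$ per iteration. Suppose that each row and each gradient counts as one product, and that only one sketch is charged for. Optimizing $\gamma$ then gives a cost of order
$$\delta+\frac{L}{\log(2+L/\delta)}. \tag{3}$$
This requires access to a square root of $H$.

Singh, Tankariya and Yamada [17] avoid the square root by using a Nyström approximation built from sampled Hessian columns. They interpret it as a Newton sketch and state the same width condition for it. That condition does not transfer to sampled columns (Section 2.3). Their proposal nevertheless raises a natural question: *can the Gaussian width control the cost of a method that only multiplies by the Hessian, and if so, what is that cost?*

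**Contribution:** We determine the cost up to a constant factor for deterministic algorithms.

- We give a parameter-free Nyström method that attains (3) with no square root, no randomness and no knowledge of the cone (Theorem 1).
- We give a second Nyström method that needs $O(\delta+\sqrt{\delta L})$ products, and prove that no deterministic algorithm does better (Theorems 2 and 3).
- For non-quadratic functions, we obtain linear-quadratic convergence with linear factor $\gamma$ from $O(\delta+\log(1/\gamma))$ products per Newton iteration, in place of $O(\delta/\gamma^2)$ sketch rows (Theorem 4).

## 2 Proposed method

Both methods store points $w_0,w_1,\dots\in\mathcal L$ together with their products $Hw_j$. They return the stored point of least objective value, and we denote this value by $\bar q$.

### 2.1 Tilted steps and the Nyström-Perceptron method

**Definition 1 (Nyström model).** Let $W$ have the columns $w_j-w_0$, and let $P$ be the orthogonal projector onto the range of $H^{1/2}W$. Set
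$$N=HW(W^\top HW)^\dagger W^\top H=H^{1/2}PH^{1/2},$$
$$q_N(w)=q(w_0)+\nabla q(w_0)^\top(w-w_0)+\tfrac12(w-w_0)^\top N(w-w_0).$$

The model is computable from the stored products, and it underestimates $q$:
$$q(w)-q_N(w)=\tfrac12\|(I-P)H^{1/2}(w-w_0)\|^2. \tag{4}$$
If $\min_{\mathcal L}q_N=\bar q$, the best stored point is optimal and we stop. Otherwise, we take the following step.

**Definition 2 (Tilted step).** A step with *tilt* $a\in\mathbb R^d$ computes
$$w^+\in\arg\min\Big\{a^\top w-\sqrt{2(\bar q-q_N(w))}\ :\ w\in\mathcal L,\ q_N(w)\le\bar q\Big\}, \tag{5}$$
queries $Hw^+$ and stores $w^+$. Its *scale* is $s=\max\{r,\sigma\}$, where
$$r=\sqrt{2(\bar q-q_N(w^+))},\qquad \sigma=\sqrt{2(q(w^+)-q_N(w^+))}$$
are evaluated before $\bar q$ and $q_N$ are updated.

For $a=0$, this is the Nyström–Newton step. The model assigns no curvature to unexplored directions, and the tilt is there to penalize the feasible ones among them. The first method learns the tilt by adding up normalized gradients.

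> **Algorithm 1: Nyström-Perceptron**
>
> Set $a=0$ and repeat the following *perceptron step*.
>
> 1. Take a step with tilt $a$, obtaining the point $w^+$ and the scale $s$.
> 2. Set $a\leftarrow a+\nabla q(w^+)/s$.

### 2.2 The Nyström-Centroid method

The second method learns tilts at the precisions $\theta_i=2^{-2^i}$. Each level $i\ge1$ keeps a list of points, initially empty, and a convex function $\Phi_i\ge0$, initially zero. Let $\mathbb P_i$ be the probability measure with density proportional to $\exp(-\Phi_i(g)-\|g\|^2/2)$, and let $\bar g_i$ be its mean.

For a stored point $w$, and a point $w'$ produced by a perceptron step of scale $s'$, define the *cut*
$$\psi_{w,w'}(g)=\frac{\langle g,H^{1/2}(w'-w)\rangle_+}{\max\{s',\ \theta_i\|H^{1/2}(w'-w)\|/8\}}. \tag{6}$$

> **Algorithm 2: Nyström-Centroid**
>
> Given $D\ge\max\{\delta,1\}$, let $i_0\ge0$ be the least integer with $2^{i_0}\ge\sqrt{L/D}$. Call Refine($i_0$) a total of $\lceil128\pi D+2^{-i_0}L\rceil$ times. All perceptron steps share one vector $a$, initially zero, which no other step changes.
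>
> Refine(0) is one perceptron step. For $i\ge1$, Refine($i$) is as follows.
>
> 1. Take a perceptron step, with scale $s_1$.
> 2. Take a step with tilt $H^{1/2}\bar g_i$, obtaining $w$.
> 3. Take a perceptron step, with scale $s_3$. If $s_3\le\theta_is_1$, return.
> 4. Otherwise, the call is a *miss*. Call Refine($i-1$) ten times. Then take a perceptron step, obtaining $w'$.
> 5. Add $\psi_{w,w'}$ to $\Phi_i$. If the list of level $i$ is nonempty, also add $\psi_{\tilde w,w'}$, where $\tilde w$ is its earliest point of least objective value. Append $w'$ to the list.

**Computational complexity:** Each step uses one product, and the model occupies $O(dT)$ memory after $T$ steps. The subproblem (5) is convex and uses no products.

The square root in Algorithm 2 is only notation. Since $\Phi_i(g)=\Phi_i(Pg)$, we have $\bar g_i=H^{1/2}Wc$ for some $c$. The Gram matrix $W^\top HW$ gives the coordinates of every cut in an orthonormal basis of the range of $P$. Thus $c$ is obtained from the mean of a known log-concave density in at most $T$ variables, and the tilt is $HWc$.

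### 2.3 Relation to the Newton sketch

The identity $N=H^{1/2}PH^{1/2}$ is the sketch interpretation given in [17]. The Newton sketch analysis, however, needs an isotropic random matrix in place of $P$.

To see the difference, let $\mathcal L$ be the segment $[-1,1]$ on the first axis, $b=0$, and $H=\operatorname{diag}(h,1,\dots,1)$ with $h\in\{1,2\}$. Then $\delta=1$. A uniform sample of $m$ columns omits the first one with probability $1-m/d$. In that event, the step with matrix $N+\rho I$ and step size $\eta$ multiplies a small iterate by $1-\eta h/\rho$. For any fixed $\eta,\rho$, this factor has modulus at least $1/3$ for one of the two values of $h$. A number of columns depending only on the width and on a tolerance therefore cannot make the contraction factor small.

## 3 Theoretical Analysis

All proofs are in Appendix A. The letters $c,C$ denote positive universal constants.

### 3.1 Assumptions and Lemmas

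**Assumption 1.** An algorithm knows $\mathcal L$, $b$ and $w_0$, and accesses $H$ only through products. All other computation is exact and is not charged.

For $w\in\mathcal L$, put
$$u(w)=H^{1/2}(w-w_*),\qquad \ell(w)=\nabla q(w_*)^\top(w-w_*),\qquad e(w)=\sqrt{2(q(w)-q(w_*))}.$$
Then $u\in\mathcal K$, $\ell\ge0$ and $e^2=\|u\|^2+2\ell$. Let $\Delta$ be the least value of $e$ over the stored points. In the upper bounds we may assume that $\Delta$ stays positive.

By (4), each step satisfies $(I-P)H^{1/2}(w^+-w_0)=\sigma n$ for a unit vector $n$. We set $n=0$ if $\sigma=0$. The vectors $n$ of different steps are orthogonal.

The first lemma limits how well vectors of the cone can correlate with orthogonal directions.

**Lemma 1.** Let $v_1,\dots,v_T\in\mathcal K$, and let $n_1,\dots,n_T$ be pairwise orthogonal, each of norm $0$ or $1$. Then
$$\sum_t|\langle n_t,v_t\rangle|\le\sqrt{\pi\delta/2}\ \Big(\sum_t\|v_t\|^2+\Big\|\sum_tv_t\Big\|^2\Big)^{1/2}.$$

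The second lemma describes one step.

**Lemma 2.** Consider a step with tilt $a$. Evaluate $u,\ell,e$ at $w^+$, and let $\Delta$ and $\Delta^+$ be the values before and after the step. Then $r>0$ and
$$a^\top(w^+-w_*)+\frac{\|u\|^2+e^2}{2s}\le2|\langle n,u\rangle|, \tag{7}$$
$$s\le2\max\{\Delta,e\},\qquad \Delta^+/\Delta\le2e/s. \tag{8}$$
If $w_*$ is replaced by any feasible point with objective value below $\min\{\bar q,q(w^+)\}$, then (7) holds with $\ell_-/\Delta$ added on the right, where $\ell_-=\max\{-\ell,0\}$.

Together, these give a budget for the whole run.

**Lemma 3.** Index the perceptron steps by $t$, allowing arbitrary tilted steps in between. Put $v_t=u_t/s_t$ and $\rho_t=e_t/s_t$. At every time,
$$\sum_t\rho_t^2+\Big\|\sum_tv_t\Big\|^2\le8\pi\delta.$$

The last lemma replaces the volume bound of the center-of-gravity method.

**Lemma 4.** Let $\xi$ be standard Gaussian and $y=\xi+\Pi_{\mathcal K}(-\xi)$. Then $\langle y,v\rangle\ge0$ for all $v\in\mathcal K$, and $\|\mathbb Ey\|\le\sqrt\delta$. For every convex $\Phi:\mathbb R^d\to[0,\infty)$ and $\eta\in(0,1]$,
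$$-\log\mathbb E\exp(-\Phi(\xi))\le\delta\log(1/\eta)+\eta\,\mathbb E\Phi(\xi)+\mathbb E\Phi(y).$$

### 3.2 Convergence analysis of Nyström-Perceptron

**Theorem 1.** After $T$ steps, Algorithm 1 satisfies
$$\bar q-q(w_*)\le\Big(\frac{32\pi\delta}{T}\Big)^T\big(q(w_0)-q(w_*)\big).$$

The convergence is global and superlinear, even when $H$ is singular. For $\delta\ge1$, solving for $T$ gives (3).

### 3.3 Convergence analysis of Nyström-Centroid

**Lemma 5.** Level $i$ of Algorithm 2 has at most $C\delta\,2^i$ misses in the whole run.

The number of misses is thus only logarithmic in the precision $1/\theta_i$. Balancing it against the number of top-level calls gives the main upper bound.

**Theorem 2.** Algorithm 2 returns an $\epsilon$-accurate point using at most $C(D+\sqrt{DL})$ products.

Equivalently, a budget of $T\ge CD$ products reduces the gap by the factor $\exp(-cT^2/D)$.

### 3.4 Optimality

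**Theorem 3.** Let $D\ge300$ and $\epsilon\le1/2$. There are $d$, $\mathcal L$, $b$ and $w_0$ with the following property. For every deterministic algorithm that uses fewer than $c(D+\sqrt{DL})$ products, there is an $H\succeq0$ with $\delta\le D$ on which the output is not $\epsilon$-accurate.

The algorithm may multiply $H$ by arbitrary vectors, feasible or not.

### 3.5 Closeness to Newton's method

For a non-quadratic $f$, the minimizer of a Taylor model may have a much larger tangent cone than the minimizer of $f$. The next theorem involves only the latter, as in [15, 17].

**Theorem 4.** Suppose that $\nabla^2f\succeq\mu I$ on $\mathcal L$ with $\mu>0$, and that $\nabla^2f$ is $L_H$-Lipschitz there. Let $w_*$ minimize $f$ over $\mathcal L$, and put
$$\mathcal E(w)=\sqrt{2(f(w)-f(w_*))},\qquad \Lambda=L_H/\mu^{3/2}.$$
Assume $\Lambda\mathcal E(w_0)\le1$, and define $\delta$ by (2) with this $w_*$ and $H=\nabla^2f(w_0)$. Then $T$ steps of Algorithm 1 on the second-order Taylor polynomial at $w_0$ return $\hat w$ with
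$$\mathcal E(\hat w)\le2\Big(\frac{C(\delta+1)}{T}\Big)^{T/2}\mathcal E(w_0)+(2T+8)\,\Lambda\,\mathcal E(w_0)^2 .$$

The linear factor decays superexponentially in the number of products, whereas it is of order $\sqrt{\delta/T}$ for a Newton sketch with $T$ rows. On the other hand, our quadratic term carries a factor $T$ that is absent in [15]. Letting $T$ grow slowly over the Newton iterations gives local superlinear convergence, which [17] left open for their Nyström scheme.

## 4 Related work

**Newton-sketch and Nyström methods:** The parameter (2) and the closest previous guarantees are due to Pilanci and Wainwright [14, 15]. The idea of seeking such guarantees for a Nyström approximation comes from [17]. Nyström preconditioning is otherwise analyzed through the effective dimension of a regularized spectrum [4], which does not reflect constraints. We know of no earlier bound in terms of $\delta$ and $\epsilon$ alone that uses only products with $H$.

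**Quasi-Newton and projection-free methods:** Our matrix $N$ is the SR1 matrix started from zero. Explicit local rates of the form $(Cd\log\kappa/T)^{T/2}$ are known for BFGS and SR1 [16, 18]. Theorem 1 ends with the same arithmetic–geometric mean argument, with $\delta$ in place of $d\log\kappa$. Frank–Wolfe variants converge linearly on polytopes, at rates involving conditioning and either the geometry of the polytope [6] or the sparsity of the solution [5]. Their subproblems are much cheaper than (5).

**Perceptron and cutting-plane methods:** The tilt update and its telescoping analysis follow the perceptron [12]. Restricting a step to a sublevel set of a lower model is familiar from level methods [7]. Algorithm 2 adapts the center-of-gravity method [8] to a Gaussian prior. Separate potentials for different precisions also appear in contextual search [9].

**Oracle complexity:** Recent sharp bounds are stated in terms of the condition number and the dimension [3, 13]. Loginov et al. [10] use curvature learning to obtain optimal sublinear rates for quadratics on $\ell_p$ balls under a smoothness bound. Our lower bound uses Nemirovsky's resisting oracle [11], and its $\Omega(D)$ part is that classical argument. The tree construction giving $\Omega(\sqrt{DL})$ is, to our knowledge, new.

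## 5 Conclusion

The Gaussian width of the tangent cone controls the cost of a Newton step even when no square root of the Hessian is available. A tilted Nyström method attains the optimal deterministic cost $\Theta(\delta+\sqrt{\delta\log(1/\epsilon)})$. These results count products in exact arithmetic, and we have not studied inexact subproblems or practical performance. The lower bound uses exponentially large dimension, and we leave open whether it extends to randomized algorithms.

## A Proofs

### A.1 Proof of Lemma 1

After changing signs, assume $\langle n_t,v_t\rangle\ge0$. Let $\varepsilon_t=\operatorname{sign}\langle g,n_t\rangle$. These variables are independent and centered, and $\mathbb E[\varepsilon_tg]=\sqrt{2/\pi}\,n_t$.

The vector $V=\sum_t(1+\varepsilon_t)v_t$ lies in $\mathcal K$, so $\langle g,V\rangle\le\|\Pi_{\mathcal K}g\|\,\|V\|$. By Cauchy–Schwarz,
$$\sqrt{2/\pi}\sum_t\langle n_t,v_t\rangle=\mathbb E\langle g,V\rangle\le\sqrt{\delta\,\mathbb E\|V\|^2}.$$
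Finally, $\mathbb E\|V\|^2\le\|\sum_tv_t\|^2+\sum_t\|v_t\|^2$. ∎

### A.2 Proof of Lemma 2

Some feasible point has $q_N<\bar q$. If $r=0$, moving a fraction $\lambda$ towards it would increase the square root in (5) by at least a constant times $\sqrt\lambda$, while changing the linear term by $O(\lambda)$. Hence $r>0$, and first-order optimality gives
$$(ra+\nabla q_N(w^+))^\top(w^+-w_*)\le0.$$
By (4), $\nabla q_N(w^+)=\nabla q(w^+)-\sigma H^{1/2}n$. With $k=\langle n,u\rangle$, we obtain
$$r\,a^\top(w^+-w_*)\le A,\qquad A:=\sigma k-\|u\|^2-\ell=\sigma k-\tfrac12(\|u\|^2+e^2).$$
Since $r,\sigma\le s$, the left side of (7) is at most
$$\frac Ar+\frac{\sigma k-A}{s}\le\frac{A_+}{r}+|k|.$$
Moreover,
$$r^2=\Delta^2-e^2+\sigma^2=\Delta^2+\|u-\sigma n\|^2+2A. \tag{9}$$
If $A>0$, this gives $r\ge\Delta$ and $r\ge|\sigma-k|$. As $A\le k(\sigma-k)+\ell_-$, we conclude that $A_+/r\le|k|+\ell_-/\Delta$. Optimality of $w_*$ has not been used, so this proves both (7) and its extension.

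For (8), let $\bar w$ be the best stored point. Then $\sigma=\|(I-P)(u-u(\bar w))\|\le e+\Delta$, and (9) gives $r^2\le2\Delta(\Delta+e)$. Thus $s\le2\max\{\Delta,e\}$, and
$$\Delta^+/\Delta=e/\max\{\Delta,e\}\le2e/s.\qquad∎$$

### A.3 Proof of Lemma 3

Let $X^2$ be the quantity to be bounded. The tilt $a_t$ of perceptron step $t$ satisfies
$$\frac{a_t^\top(w_t-w_*)}{s_t}=\sum_{j<t}\Big(\langle v_j,v_t\rangle+\frac{\ell_t}{s_js_t}\Big), \tag{10}$$
and $\ell_t\ge0$. Divide (7) by $s_t$ and sum over $t$. By Lemma 1 and $\|v_t\|\le\rho_t$,
$$\tfrac12X^2=\sum_{j<t}\langle v_j,v_t\rangle+\tfrac12\sum_t(\|v_t\|^2+\rho_t^2)\le2\sum_t|\langle n_t,v_t\rangle|\le2\sqrt{\pi\delta/2}\,X.$$
Hence $X^2\le8\pi\delta$. ∎

### A.4 Proof of Lemma 4

Put $p=\Pi_{\mathcal K}(-\xi)$. By Moreau's decomposition, $y=\xi+p$ is the projection of $\xi$ onto the dual cone of $\mathcal K$, and $y\perp p$. Also $\|\mathbb Ey\|=\|\mathbb Ep\|\le\sqrt\delta$.

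Consider the map
$$\mathcal T(\xi)=\eta\xi+(1-\eta)y=y-\eta p.$$
It is Lipschitz and strongly monotone, hence injective, and $\|\mathcal T(\xi)\|\le\|\xi\|$. Almost everywhere, its Jacobian is $I-(1-\eta)J$, where $J=(\nabla\Pi_{\mathcal K})(-\xi)$ is symmetric with eigenvalues in $[0,1]$. Since $1-(1-\eta)\lambda\ge\eta^\lambda$ on $[0,1]$, the determinant is at least $\eta^{\operatorname{tr}J}$. Gaussian integration by parts gives $\mathbb E\operatorname{tr}J=\mathbb E\langle-\xi,p\rangle=\delta$.

A change of variables and Jensen's inequality now give
$$\mathbb E\exp(-\Phi(\xi))\ge\mathbb E\big[\exp(-\Phi(\mathcal T\xi))\,\eta^{\operatorname{tr}J}\big]\ge\eta^\delta\exp(-\mathbb E\Phi(\mathcal T\xi)).$$
Finally, $\Phi(\mathcal T\xi)\le\eta\Phi(\xi)+\Phi(y)$ by convexity. ∎

### A.5 Proof of Theorem 1

Let $\Delta_t$ be the value of $\Delta$ after step $t$. By (8) and Lemma 3,
$$\sum_{t=1}^T\Delta_t^2/\Delta_{t-1}^2\le32\pi\delta.$$
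The arithmetic–geometric mean inequality gives $\Delta_T^2/\Delta_0^2\le(32\pi\delta/T)^T$. ∎

### A.6 Proof of Lemma 5

We use two standard facts.

- A log-concave probability measure gives mass at least $\exp(-1)$ to every closed half-space containing its mean (Grünbaum's inequality; see [19]).
- Under $\mathbb P_i$, the variable $\langle g-\bar g_i,z\rangle$ has variance at most $\|z\|^2$, and its exponential has mean at most $\exp(\|z\|^2/2)$. This is the Brascamp–Lieb inequality [2], applied to $\mathbb P_i$ and its exponential tilts.

Call a perceptron step *good* if $e\le s/4$. By Lemma 3, at most $128\pi\delta$ perceptron steps are not good. By (8), a good step satisfies
$$4\Delta^+=4e\le s\le2\Delta. \tag{11}$$
A call is *clean* if all perceptron steps in it and in its subcalls are good. Calls of one level are disjoint in time, so each level has at most $128\pi\delta$ calls that are not clean.

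**Step 1: a clean call of level $i$ multiplies $\Delta$ by at most $\theta_i$.** For $i=0$, this is (11). If the call returns in line 3, its final $\Delta$ is at most $s_3/4\le\theta_is_1/4$, and $s_1$ is at most twice the initial $\Delta$. If it is a miss, the subcalls give the factor $\theta_{i-1}^{10}=\theta_i^5$ by induction.

Now fix $i\ge1$ and write $\theta=\theta_i\le1/4$. The quantity $Z=\mathbb E\exp(-\Phi_i(\xi))$ starts at $1$ and never increases. Let $Z_{\rm end}$ be its final value. Let $F$ be the number of misses of level $i$, and $F'$ the number of clean ones.

**Step 2: $Z_{\rm end}$ is not too small.** There are at most $2F$ cuts. Each satisfies $\mathbb E\psi_{w,w'}(\xi)\le4/\theta$. With $y$ as in Lemma 4, each also satisfies $\psi_{w,w'}(y)\le\langle y,u(w')\rangle/s'$.

A perceptron step supplies $w'$ to at most two cuts, and all $\langle y,v_t\rangle$ are nonnegative. By Lemma 3,
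$$\mathbb E\Phi_i(y)\le2\Big\langle\mathbb Ey,\sum_tv_t\Big\rangle\le2\sqrt{8\pi}\,\delta\le11\delta.$$
Lemma 4 with $\eta=\theta/4000$ gives
$$\log(1/Z_{\rm end})\le11\delta+\delta\log(4000/\theta)+F/500. \tag{12}$$

**Step 3: the structure of a clean miss.** Let $w'_1,\dots,w'_{F'}$ be the points appended by the clean misses, with corresponding $u'_j$ and $e'_j$. Fix the $j$-th clean miss. Let $u,e,s$ belong to its step in line 2, and let $P,\mathbb P,\bar g$ be the projector, measure and mean used in that step. Let $\Delta_1,\Delta_2$ be the values of $\Delta$ after lines 1 and 2, and put $\alpha=\theta e/2$.

By (11), $\Delta_2\ge s_3/2>\theta s_1/2\ge2\theta\Delta_1$. Then (8) gives $e/s\ge\theta$, and (7) gives
$$\langle\bar g,u\rangle\le2\|(I-P)u\|-\alpha. \tag{13}$$
After line 3 and the subcalls, $\Delta\le\theta^5\Delta_2/2\le\theta\Delta_2/512$. Also, $\Delta_2$ is at most $e$ and at most every earlier $e'_l$. Applying (11) to the last step of this miss, and likewise of the later ones, we get
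$$s'\le\alpha/128,\qquad e'_{j+k}\le4^{-k}\alpha/512\quad(0\le k\le F'-j). \tag{14}$$

**Step 4: clean misses decrease $Z$.** Let $k\in\{0,\dots,F'-j\}$ be the least index with
$$\langle\bar g,u'_{j+k}\rangle\ge-2^{-k}\alpha/4.$$
We claim that if $k$ exists, then $\log Z$ falls by at least $(k+1)/200$ between the start of clean miss $j$ and the end of clean miss $j+k$. Note that adding cuts with sum $\psi$ multiplies $Z$ by $\mathbb E_{\mathbb P}\exp(-\psi)$.

*Case $k=0$.* Under $\mathbb P$, the component $Pg$ is log-concave with mean $\bar g$, and $(I-P)g$ is an independent standard Gaussian on the complementary subspace. A standard normal variable is at most $-2$ with probability above $0.0227$. So (13) gives $\langle g,u\rangle\le-\alpha$ with probability at least $0.36\cdot0.0227$.

By (14) and Chebyshev's inequality, $\langle g,u'_j\rangle\ge-\alpha/2$ except with probability $128^{-2}$. The denominator of $\psi_{w,w'_j}$ is at most $\alpha/2$, because $\|u'_j-u\|\le2e$. Hence this cut is at least $1$ with probability at least $0.008$. It multiplies $Z$ by at most $1-0.008\cdot0.63\le\exp(-1/200)$.

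*Case $k\ge1$.* Put $\beta=e'_{j+k-1}$ and $z=(u'_{j+k}-u'_{j+k-1})/(2\beta)$. Then $\|z\|\le1$. Minimality of $k$ and (14) give $\langle\bar g,z\rangle\ge16\cdot2^k$.

Call a point of the list a *record* if it is strictly better than all earlier points of the list. By (11), both $w'_{j+k-1}$ and $w'_{j+k}$ are records. Line 5 links each record to the preceding record by a cut. For the records after $w'_{j+k-1}$, the denominators of these cuts are at most $2\beta$, by (8). By telescoping, the cuts up to $w'_{j+k}$ sum to at least $\langle g,z\rangle$. They multiply $Z$ by at most $\exp(-16\cdot2^k+1/2)$, which proves the claim.

*No such $k$.* Put $k=F'-j$. Failure of the defining inequality and (14) give $\|\bar g\|\ge128\cdot2^k$. By Jensen's inequality and $\Phi_i\ge0$,
$$\exp\|\bar g\|^2\le\mathbb E_{\mathbb P}\exp\langle g,\bar g\rangle\le Z_{\rm end}^{-1}\exp(\|\bar g\|^2/2).$$
The number $k+1$ of remaining clean misses is therefore at most $\log(1/Z_{\rm end})$.

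**Step 5: counting.** Apply Step 4 at $j=1$, then at $j+k+1$, and so on. The resulting time intervals are disjoint, so $F'\le201\log(1/Z_{\rm end})$. Together with $F\le F'+128\pi\delta$ and (12), this yields $F\le C\delta\log(1/\theta)\le C\delta\,2^i$. ∎

### A.7 Proof of Theorem 2

At least $2^{-i_0}L$ top-level calls are clean. By Step 1 of Section A.6, each multiplies the objective gap by at most $\theta_{i_0}^2\le\exp(-2^{i_0})$. The gap never increases, so the output is $\epsilon$-accurate.

A call takes at most four steps outside its subcalls, and each miss makes ten subcalls. By Lemma 5, the number of products is at most
$$1+4\lceil128\pi D+2^{-i_0}L\rceil+40\sum_{i=1}^{i_0}C\delta\,2^i=O(D+\sqrt{DL}).\qquad∎$$

### A.8 Proof of Theorem 3

We give two constructions. In each, the algorithm makes $n-1$ queries $z_1,\dots,z_{n-1}$, padded if necessary, and outputs $z_n\in\mathcal L$.

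**The bound $\Omega(D)$.** Let $n=\lfloor D\rfloor-1$, $d=2n+1$ and $w_0=0$. Let $b=\phi_0$ be a unit vector, and let $\mathcal L$ be the centered ball of radius $\sqrt{n+1}$. On seeing $z_t$, choose a unit vector $\phi_t$ orthogonal to $z_1,\dots,z_t,\phi_0,\dots,\phi_{t-1}$. With $x_t=\phi_t^\top w$, define $H$ by
$$w^\top Hw=x_0^2+2n\sum_{t=1}^n(x_t-x_{t-1})^2 .$$
The answer $Hz_t$ involves only $\phi_0,\dots,\phi_t$, so the construction is consistent. We have $\delta\le\operatorname{rank}H\le D$ and $\min_{\mathcal L}q=-1/2$. The output has $x_n=0$, so $q(z_n)\ge\frac32x_0^2-x_0\ge-1/6$. It is not $\frac12$-accurate.

**The bound $\Omega(\sqrt{DL})$.** Put $S=\lfloor D/300\rfloor$ and $k=\lfloor\sqrt{L/(93S)}\rfloor$. If $k=0$, then $\sqrt{DL}\le D$ and the first bound suffices. Otherwise, set
$$n=kS\ge c\sqrt{DL},\qquad B=100,\qquad Q=B^k,\qquad \tau=Q^{-10}.$$

**Step 1: the known data.** Take the complete $B$-ary tree of depth $n$, and let $i|j$ be the ancestor at depth $j$ of a leaf $i$. Two nodes of equal depth *split* at the first depth where their ancestors differ. For $p=0,\dots,S-1$, *stage $p$* consists of the depths $pk<j\le(p+1)k$.

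Give every node $\nu$ a coordinate vector $\mathbf e_\nu$. Give every node at a depth $pk$, with $p<S$, an additional plane $\mathbb R^2$. All these coordinates are mutually orthogonal.

For a node at depth $pk$, list its $Q$ descendants at depth $(p+1)k$ lexicographically. Put $d_l=\tau^j$ if the $l$-th and the $(l+1)$-th split at depth $j$. To the $m$-th descendant, assign the point
$$y_m=Q^2\sum_{l<m}d_l\,(1,l)$$
of the node's plane. Thus $y_1=0$ and $\|y_m\|\le Q^4\tau^{pk+1}\le\tau^{pk}$.

Suppose descendants $m$ and $m'$ split at depth $j$. Then the largest $d_l$ between them is $\tau^j$. For $\omega=Q^{-2}(1-2m',2)$, we have $\langle\omega,Q^2(1,l)\rangle=2(l-m')+1$. Hence
$$\|y_m-y_{m'}\|\le Q^4\tau^j,\qquad\langle\omega,y_m-y_{m'}\rangle\ge\tau^j,\qquad\|\omega\|\le2/Q. \tag{15}$$

For a leaf $i$, let $y_{i,p}$ be the point assigned to $i|(p+1)k$ in the plane of $i|pk$, and define
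$$c_i=\sum_{j=0}^n\tau^j\mathbf e_{i|j}+\sum_{p=0}^{S-1}y_{i,p}.$$
Leaves that split at depth $j$ satisfy $\|c_i-c_{i'}\|\le(Q^4+6)\tau^j\le2Q^4\tau^j$.

Let $A$ have the columns $c_i$. Let $\mathcal L$ be the probability simplex on the leaves, let $w_0$ be any vertex, and put $b_i=\|c_i\|^2/2$.

**Step 2: the oracle.** Let $\Pi_{j,t}$ project onto the span of the components of $Az_1,\dots,Az_t$ along the vectors $\mathbf e_\nu$ of depth $j$. Writing $|\nu|$ for the depth, define
$$\Psi_t(\nu)=\sum_{\nu'}2^{|\nu|-|\nu'|}\,\|\Pi_{|\nu'|,t}\,\mathbf e_{\nu'}\|^2,$$
where $\nu'$ ranges over $\nu$ and its descendants. A query raises the rank of each projector by at most one, so $\Psi_t(\nu)\le\Psi_{t-1}(\nu)+2$. The sum of $\Psi_t$ over the children of $\nu$ is at most $2\Psi_t(\nu)$.

Start at the root $\nu_0$, where $\Psi_0=0$. On seeing $z_t$, choose a child $\nu_t$ of $\nu_{t-1}$ with $\Psi_t(\nu_t)\le1/16$. This is possible because $\frac2B(2+\frac1{16})\le\frac1{16}$.

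Set $\phi_t=(I-\Pi_{t,t})\mathbf e_{\nu_t}$ for $0\le t\le n$. These vectors are pairwise orthogonal, have norm at most one, and satisfy
$$\phi_t\perp Az_1,\dots,Az_t,\qquad\phi_t(\nu_t)\ge\tfrac{15}{16},\qquad|\phi_t(\nu)|\le\tfrac14\quad(\nu\ne\nu_t). \tag{16}$$
Define
$$E=-\tfrac14\sum_{j=1}^n(\phi_{j-1}\phi_j^\top+\phi_j\phi_{j-1}^\top),\qquad H=A^\top(I+E)A.$$
Then $\|E\|\le1/2$, so $H\succeq0$. By (16), the answer $Hz_t$ involves only $\phi_0,\dots,\phi_t$, so the construction is consistent.

**Step 3: the output is inaccurate.** Write $*$ for the leaf $\nu_n$. The objective value at vertex $i$ is
$$q_i=\tfrac12c_i^\top Ec_i=-\tfrac14\sum_{j=1}^n\tau^{2j-1}\,\phi_{j-1}\big(i|(j-1)\big)\,\phi_j(i|j).$$
If $i$ splits from $*$ at depth $j$, then (16) gives
$$q_i-q_*\ge\tfrac14\cdot\tfrac{15}{16}\cdot\tfrac{11}{16}\,\tau^{2j-1}-\tfrac12\sum_{l>j}\tau^{2l-1}\ge\tau^{2j-1}/7.$$
The derivative of $q$ at vertex $*$ along the edge to vertex $i$ is therefore
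$$q_i-q_*-\tfrac12(c_i-c_*)^\top(I+E)(c_i-c_*)\ge\tau^{2j-1}/7-3Q^8\tau^{2j}\ge\tau^{2n-1}/8.$$
So vertex $*$ is the minimizer, and by convexity $q(z)-q_*\ge(1-z(*))\,\tau^{2n-1}/8$ for all $z\in\mathcal L$.

The depth-$n$ component of $Az_n$ is $\tau^nz_n$. By (16),
$$0\ge\tfrac{15}{16}z_n(*)-\tfrac14(1-z_n(*)),$$
so $z_n(*)<1/2$. The final gap is thus at least $\tau^{2n-1}/16$, while the initial gap is at most $\tau$. Since
$$\tau^{2n-2}/16>\tau^{2n}=B^{-20k^2S}\ge\exp(-93k^2S)\ge\epsilon,$$
the output is not $\epsilon$-accurate.

**Step 4: the statistical dimension.** The cone $\mathcal K$ is isometric to the cone generated by the vectors $(I+E)^{1/2}(c_i-c_*)$, and we compute $\delta$ in that space. Let $g'=(I+E)^{1/2}g$, whose covariance is at most $\frac32I$. Suppose a random vector $\chi$ satisfies
$$\langle g',c_i-c_*\rangle\le\langle\chi,c_i-c_*\rangle\quad\text{for all }i. \tag{17}$$
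Then $\|\Pi_{\mathcal K}g\|\le\|(I+E)^{-1/2}\chi\|$, so $\delta\le2\,\mathbb E\|\chi\|^2$. We construct such a $\chi$.

Let $g'_*$ be the component of $g'$ in the $S$ planes of the ancestors of $*$, so that $\mathbb E\|g'_*\|^2\le3S$. Let $G_\nu$ be the norm of the component of $g'$ in the at most three coordinates owned by $\nu$, so that $\mathbb EG_\nu^2\le9/2$. Put
$$Y_j=\sqrt2\sum_\nu\tau^{|\nu|-j}G_\nu,$$
where $\nu$ ranges over the proper descendants of $\nu_{j-1}$. Minkowski's inequality gives $(\mathbb EY_j^2)^{1/2}\le3B/(1-B\tau)\le4B$.

Let $i$ split from $*$ at depth $j$. Outside the planes of the ancestors of $*$, the vector $c_i-c_*$ is supported on coordinates owned by proper descendants $\nu$ of $\nu_{j-1}$, with norm at most $\sqrt2\,\tau^{|\nu|}$ at each. Therefore
$$\langle g'-g'_*,c_i-c_*\rangle\le\tau^jY_j.$$

Let $\omega_p$ be the vector in (15), in the plane of $\nu_{pk}$, with $m'$ the index of $\nu_{(p+1)k}$. Then $\langle\omega_p,c_i-c_*\rangle\ge0$ for every leaf, because leaves outside the subtree of $\nu_{pk}$ have the component $0=y_1$ in this plane. The inner product is at least $\tau^j$ if the split depth $j$ is in stage $p$.

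Consequently, (17) holds for
$$\chi=g'_*+\sum_pM_p\,\omega_p,\qquad M_p=\max_{j\text{ in stage }p}Y_j.$$
The vectors $\omega_p$ are orthogonal, and $\mathbb EM_p^2\,\|\omega_p\|^2\le64kB^2/Q^2\le64$. We conclude that $\delta\le4(3S+64S)\le D$. Taking the construction with the larger $n$ proves the theorem. ∎

### A.9 Proof of Theorem 4

Let $q$ be the Taylor polynomial and $h=f-q$. Then $h(w_0)=0$ and $\|\nabla h(w)\|\le\frac{L_H}2\|w-w_0\|^2$ on $\mathcal L$. Write $\mathcal E=\mathcal E(w_0)$ and $\zeta=\Lambda\mathcal E^2/2\le\mathcal E/2$. Strong convexity gives $\|w_0-w_*\|\le\mathcal E/\sqrt\mu$.

Define $u$ and $\ell$ relative to the minimizer $w_*$ of $f$, and set $e(w)=\sqrt{2(q(w)-q(w_*))_+}$. Optimality of $w_*$ for $f$ and the bound on $\nabla h$ give
$$\ell\ge-\zeta\|u\|,\qquad\|u\|\le e+2\zeta,\qquad e(w_0)^2\le\mathcal E^2+2|h(w_*)|\le\tfrac43\mathcal E^2. \tag{18}$$
We claim that
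$$e(\hat w)\le\max\Big\{4T\zeta,\ \big(C(\delta+1)/T\big)^{T/2}e(w_0)\Big\}. \tag{19}$$

Suppose $e(\hat w)>4T\zeta$. Then the algorithm has not stopped early, and every stored point satisfies $e>4T\zeta$, $\|u\|\le2e$ and $\ell_-\le2\zeta e$. Repeat Section A.3 with the extended form of Lemma 2. Two new terms appear, one from (10) and one from that lemma:
$$\sum_{j<t}\frac{(\ell_t)_-}{s_js_t}\le\frac1{2T}\sum_{j<t}\rho_j\rho_t\le\frac{X^2}4,\qquad\sum_t\frac{(\ell_t)_-}{\Delta_{t-1}s_t}\le\frac1{2T}\sum_t\rho_t\le\frac X2.$$
Since now $\|v_t\|\le2\rho_t$, we obtain $X^2/4\le(4\sqrt{\pi\delta/2}+\frac12)X$, so $X^2=O(\delta+1)$.

As in Section A.2, we have $\sigma\le2(\Delta+e)$ and $s\le\sqrt{\Delta^2+\sigma^2}\le5\max\{\Delta,e\}$. Hence $\Delta_t/\Delta_{t-1}\le5\rho_t$, and the arithmetic–geometric mean inequality proves (19).

Finally, $q(\hat w)\le q(w_0)$ and (18) give $\|u(\hat w)\|\le3\mathcal E$. The segment from $w_*$ to $\hat w$ thus lies within distance $4\mathcal E/\sqrt\mu$ of $w_0$, so $|h(\hat w)-h(w_*)|\le16\zeta\|u(\hat w)\|$. Therefore
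$$\mathcal E(\hat w)^2\le e(\hat w)^2+32\zeta\,(e(\hat w)+2\zeta)\le(e(\hat w)+16\zeta)^2.$$
Substituting (18) and (19) completes the proof. ∎
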